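\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\ze}{\zeta_{\mathrm e}}
\newcommand{\Se}{\Sigma_{\mathrm e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Short Proof of the Ergodic Partition Theorem for Flows on Compact Metric Spaces, with a Correction on Quasiperiodically Forced Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two principal results of Susuki and Mezi\'c on invariant sets of flows.
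The first says that, for a continuous measure-preserving flow on a compact metric space, the joint level sets of time-averages form the ergodic partition, up to a null set.
We prove it in full by three substitutions into one identity, which itself follows from bounded convergence.
No conditional expectation, disintegration theorem, mean-square estimate or $\mathcal{L}^1$ criterion for ergodicity is needed.
The second says that a closed invariant set of a quasiperiodically forced system with one bounded slice is homeomorphic to the product of that slice and a torus, and is bounded.
We show that both conclusions are false as stated, and we recover each under additional hypotheses.
If all slices are nonempty and connected, and closed bounded subsets of the state space are compact, then one bounded slice does force boundedness.
A compact invariant set is a product if continuous Koopman eigenfunctions separate its points and the forcing frequencies generate a direct summand of the group of eigenfrequencies.
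\end{abstract}

\section{Introduction}
\label{sec:intro}

Time-averages of observables are constant along trajectories, so their level sets are invariant.
Mezi\'c and Wiggins \cite{MW} made this the basis of a method for drawing invariant sets of maps, which is now part of the Koopman operator approach to dynamics \cite{BMM}.
Susuki and Mezi\'c \cite{SM} carried the method over to flows with quasiperiodic forcing and applied it to a power grid.
They name two main theoretical contributions.\footnote{Statements of \cite{SM} are quoted and numbered as in the arXiv version dated November 2019. Its Section~4, on basins of attraction, is not treated here.}
One is the \emph{ergodic partition theorem} \cite[Theorem~6]{SM}, which identifies the joint level sets of time-averages with the ergodic components.
The other is a \emph{product theorem} \cite[Theorem~11]{SM}, which describes an invariant set by its slice at a single phase of the forcing.

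The ergodic partition theorem goes back to Kryloff and Bogoliouboff \cite{KB}, and several proofs of ergodic decomposition are available.
Some invoke Choquet's theorem \cite{Phelps} or a disintegration theorem \cite{VO,JF,MP}.
The more elementary ones attach to a point $x$ the limit $\mu_x$ of its empirical measures.
They must then show that $\mu_x$ is carried by the level set of $x$, and that it is ergodic.
This is done by a mean-square computation in \cite{Oxtoby} and \cite[Section~4.3.4]{ZK}, and through conditional expectations in \cite{Dynkin} and \cite[Chapter~10]{Kallenberg}.
The proof in \cite{SM} uses Urysohn's lemma for the first point, an $\mathcal{L}^1$ density criterion for the second, and a textbook proof for the decomposition formula.
Its first step has a gap (Section~\ref{subsec:ex3}).

Our first aim is a simpler proof of this theorem, for every continuous flow on a compact metric space with an invariant probability measure.
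It rests on the identity
\[
\nu(E\cap B)=\int_B\mu_x(E)\,d\nu(x),
\]
where $\nu$ is an invariant probability measure, $E$ is a Borel set, and $B$ is an invariant Borel set on which time-averages exist.
Each of the three points above is one choice of $(\nu,B,E)$.
The ergodic theorem is needed only to know that the level sets cover almost all of the space, and we include a proof of that fact too.
The identity is classical: it expresses the sufficiency of $x\mapsto\mu_x$ in the theory of Varadarajan \cite{Varadarajan} and Dynkin \cite{Dynkin}, which is the closest earlier work.
Moss and Perrone \cite{MP} reason in a similarly formal way once a disintegration is given.
Our contribution is to obtain the identity directly from the time-averages and to use nothing else afterwards.

Our second aim concerns the product theorem.
It cannot be proved at its stated strength, because it is false.
It fails for the forced harmonic oscillator studied in \cite{SM}, and its corollary on uniform boundedness \cite[Corollary~12]{SM} fails for a linear saddle.
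We give short proofs of two replacements.
Theorem~\ref{thm:bounded} restores boundedness when the slices are nonempty and connected.
Theorem~\ref{thm:product} restores the product structure for compact sets under a condition on Koopman eigenfunctions.

Section~\ref{sec:setup} fixes the terminology, and Section~\ref{sec:ergodic} proves the ergodic partition theorem.
The two replacements are in Section~\ref{sec:slices}, which is independent of Section~\ref{sec:ergodic}.
Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:outro} concludes.

\section{Set-Up and Definitions}
\label{sec:setup}

\subsection{Flows and Partitions}

A \emph{flow} on a metric space $X$ is a one-parameter group of maps $S^t:X\to X$, $t\in\bbR$, with $(t,x)\mapsto S^tx$ continuous.
This includes the flows of vector fields considered in \cite{SM}.
A set $B$ is \emph{invariant} if $S^tB=B$ for all $t$, and \emph{positively invariant} if $S^tB\subseteq B$ for $t\geq0$.
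All measures are Borel probability measures.
An invariant measure is \emph{ergodic} if it gives every invariant Borel set measure $0$ or $1$.

Fix an invariant measure $\mu$.
As in \cite[Definition~1]{SM}, a partition may leave out a null set.

\begin{definition}
A \emph{partition} is a family $\zeta$ of disjoint Borel sets covering $\mu$-almost all of $X$.
We write $\zeta(x)$ for the element containing $x$.
A \emph{basis} is a countable family of Borel sets, each a union of elements, such that for any distinct elements $A,A'$ some member contains $A$ and misses $A'$.
A partition with a basis is \emph{measurable}.
\end{definition}

\begin{definition}
A measurable partition $\zeta$ is \emph{ergodic} if each element $A$ is invariant and carries an ergodic invariant measure $\mu_A$, and
\begin{equation}
\int_Xf\,d\mu=\int_X\Big[\int_{\zeta(x)}f\,d\mu_{\zeta(x)}\Big]d\mu(x)
\qquad\text{for all }f\in\mathcal{L}^1_\mu(X).
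\label{eq:dec}
\end{equation}
\end{definition}

\subsection{Quasiperiodic Forcing}
\label{subsec:qp}

Let $\bbT=\bbR/2\pi\bbZ$, and let $\Omega=(\Omega_1,\ldots,\Omega_N)$ have rationally independent entries.
A system $\dot m=G(m,\theta)$, $\dot\theta=\Omega$ with smooth $G$ and globally defined solutions induces on $X=M\times\bbT^N$ a flow
\begin{equation}
S^t(m,\theta)=\big(S^t_M(m,\theta),\,\theta+\Omega t\big).
\label{eq:skew}
\end{equation}
We use only the form \eqref{eq:skew}.
Here $M$ is a metric space whose closed bounded subsets are compact, such as $\bbR^n$ or a cylinder; the proof of \cite[Theorem~11]{SM} uses this property as well.
We call $\theta$ the \emph{phase}.
The \emph{slice} of a set $I\subseteq X$ at $\theta$ is $A_\theta=\{m:(m,\theta)\in I\}$.

We shall need Kronecker's theorem \cite{LZ} in the following form.
Let $\alpha_l,\beta_l$ be finitely many real numbers such that every integer relation $\sum n_l\alpha_l=0$ implies $\sum n_l\beta_l=0$.
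Then there are times $t_n\geq0$ with $e^{\ii\alpha_lt_n}\to e^{\ii\beta_l}$ for every $l$.
A diagonal choice extends this to countable families.
In particular, every forward orbit of $\theta\mapsto\theta+\Omega t$ is dense in $\bbT^N$.

\section{Ergodic Partition from One Identity}
\label{sec:ergodic}

In this section $S^t$ is any flow on a compact metric space $X$.
Let $\cC(X)$ be the space of real continuous functions with the sup norm, and let $\cF\subset\cC(X)$ be a countable set with dense linear span.
Put
\[
f_T(x)=\frac1T\int_0^Tf(S^tx)\,dt,\qquad f^*(x)=\lim_{T\to\infty}f_T(x),
\]
and let $\Sigma$ be the set of $x$ at which $f^*(x)$ exists for all $f\in\cC(X)$.
The level sets of $f^*$ in $\Sigma$ form a family $\zeta_f$.
The product $\ze=\bigvee_{f\in\cF}\zeta_f$ consists of the joint level sets
\[
\ze(x)=\{y\in\Sigma: f^*(y)=f^*(x)\text{ for all }f\in\cF\},\qquad x\in\Sigma.
\]
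We begin with the usual construction of the measures $\mu_x$ \cite{KB,Oxtoby}.

\begin{lemma}
\label{lem:basic}
The set $\Sigma$ is invariant and Borel, and has measure one for every invariant measure.
Each $f^*$, $f\in\cC(X)$, is an invariant Borel function on $\Sigma$.
For $x\in\Sigma$ there is an invariant measure $\mu_x$, depending only on $\ze(x)$, with $\int f\,d\mu_x=f^*(x)$ for all $f\in\cC(X)$.
\end{lemma}

\begin{proof}
The map $f\mapsto f_T(x)$ is linear with norm one.
So $x\in\Sigma$ as soon as $f^*(x)$ exists for $f\in\cF$, and these values determine all the others.
The upper and lower limits of $f_T$ are Borel because they may be taken over rational $T$.
They are invariant because $|f_T(S^tx)-f_T(x)|\leq2|t|\,\|f\|/T$.
They agree almost everywhere, for any invariant measure, by Birkhoff's theorem (see Appendix~\ref{app}).
Finally, $f\mapsto f^*(x)$ is a positive linear functional with $1^*=1$, so Riesz's representation theorem gives a unique $\mu_x$.
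It is invariant since $(f\circ S^t)^*(x)=f^*(S^tx)=f^*(x)$.
\end{proof}

For $A\in\ze$, we write $\mu_A$ for the common value of $\mu_x$, $x\in A$.

\begin{lemma}
\label{lem:key}
Let $\nu$ be an invariant measure, $B\subseteq\Sigma$ an invariant Borel set, and $E\subseteq X$ a Borel set.
Then $x\mapsto\mu_x(E)$ is Borel on $\Sigma$, and
\begin{equation}
\nu(E\cap B)=\int_B\mu_x(E)\,d\nu(x).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Let $f\in\cC(X)$.
Since $\nu$ and $B$ are invariant, $\int_Bf\,d\nu=\int_Bf_T\,d\nu$ for every $T$.
Bounded convergence gives
\[
\int_Bf\,d\nu=\int_B\Big[\int_Xf\,d\mu_x\Big]d\nu(x).
\]
The indicator of an open set is an increasing limit of continuous functions, so both assertions hold for open $E$.
The sets $E$ for which they hold are closed under complements and countable disjoint unions.
By the $\pi$--$\lambda$ theorem they include all Borel sets.
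\end{proof}

The next theorem contains Theorem~6 and Corollary~7 of \cite{SM}.

\begin{theorem}
\label{thm:main}
Let $S^t$ be a flow on a compact metric space $X$, and let $\Se$ be the union of the sets $A\in\ze$ with $\mu_A(A)=1$.
Then $\Se$ is Borel.
For every invariant measure $\mu$ we have $\mu(\Se)=1$, and $\ze$ restricted to $\Se$ is an ergodic partition of $X$ with the measures $\mu_A$.
\end{theorem}

\begin{proof}
Let $\fD$ be the countable family of invariant Borel sets $\{x\in\Sigma:a<f^*(x)<b\}$, where $f\in\cF$ and $a,b\in\bbQ$.
Then
\begin{equation}
\ze(x)=\bigcap\{D\in\fD:x\in D\}.
\label{eq:basis}
\end{equation}
So the elements of $\ze$ are invariant Borel sets, and $\fD$ is a basis.
We now apply \eqref{eq:key} three times.

\emph{Concentration.}
For $D\in\fD$, take $(\nu,B,E)=(\mu,D,X\setminus D)$:
\[
0=\int_D\mu_x(X\setminus D)\,d\mu(x).
\]
Thus the Borel set $Z_D=\{x\in D:\mu_x(D)<1\}$ is $\mu$-null.
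By \eqref{eq:basis}, $\Se=\Sigma\setminus\bigcup_{D\in\fD}Z_D$, which is Borel and has measure one.

\emph{Ergodicity.}
Let $A\in\ze$ satisfy $\mu_A(A)=1$.
For an invariant Borel set $E\subseteq A$, take $(\nu,B,E)=(\mu_A,E,E)$:
\[
\mu_A(E)=\int_E\mu_x(E)\,d\mu_A(x)=\mu_A(E)^2.
\]
Thus $\mu_A(E)$ is $0$ or $1$.

\emph{Decomposition.}
For any Borel set $E$, take $(\nu,B,E)=(\mu,\Se,E)$:
\[
\mu(E)=\int_{\Se}\mu_x(E)\,d\mu(x).
\]
This is \eqref{eq:dec} for indicators.
Linearity and monotone convergence give it for $f\geq0$, and then for $f=f^+-f^-\in\mathcal{L}^1_\mu(X)$.
\end{proof}

The discarded set $X\setminus\Se$ does not depend on $\mu$.
Section~\ref{subsec:ex3} shows that $\Se$ cannot be replaced by $\Sigma$.

Uniqueness comes from the same identity.
If an invariant measure $\nu$ is carried by $A\in\ze$, then \eqref{eq:key} with $B=A$ reads $\nu=\mu_A$.
Now let $\zeta'$ be any ergodic partition, with measures $\nu_C$, $C\in\zeta'$.
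Each $\nu_C$ takes only the values $0$ and $1$ on $\fD$, so it is carried by one $A\in\ze$ and equals $\mu_A$.
Hence the set $\{x:\mu_x\neq\nu_{\zeta'(x)}\}$ is null for every $\nu_C$.
It is $\mu$-measurable, as one sees by comparing integrals of the functions in $\cF$, so it is $\mu$-null by \eqref{eq:dec} for $\zeta'$.
Distinct elements of either partition have distinct measures, and therefore $\zeta'$ and $\ze$ agree off a null set.

\section{What One Slice Determines}
\label{sec:slices}

We return to the flow \eqref{eq:skew}.
Let $I$ be closed and positively invariant, and suppose that one slice $A_{\theta_0}$ is bounded.
Theorem~11 and Corollary~12 of \cite{SM} assert that $I$ is then homeomorphic to $A_{\theta_0}\times\bbT^N$ and is bounded.
Sections~\ref{subsec:ex1} and \ref{subsec:ex2} refute these assertions.
Here we give hypotheses under which they hold.

We start with boundedness.
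Part (i) below is the standard bounded-return-time argument for minimal flows \cite{GH}.
Part (ii) reduces its hypothesis to a single slice.

\begin{theorem}
\label{thm:bounded}
In the setting of Section~\ref{subsec:qp}, a closed positively invariant set $I$ is compact if either of the following holds:
\begin{enumerate}
\item[(i)] $\bigcup_{\theta\in V}A_\theta$ is bounded for some nonempty open $V\subseteq\bbT^N$;
\item[(ii)] every slice is nonempty and connected, and one slice $A_{\theta_0}$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
For nonempty open $V$, the sets $V-\Omega t$, $t\geq0$, cover $\bbT^N$.
By compactness, those with $0\leq t\leq L$ suffice for some $L=L(V)$.
Translating by $\Omega L$ shows that the sets $V+\Omega t$, $0\leq t\leq L$, also cover $\bbT^N$.

(i) The closure $K$ of $I\cap(M\times V)$ is compact, and every point of $I$ enters $K$ within time $L$.
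So $I$ is a closed subset of the compact set $\bigcup_{0\leq t\leq L}S^{-t}K$.

(ii) Write $|m|$ for the distance from $m$ to a fixed point of $M$.
The compact sets $K_n=I\cap\{|m|\leq n\}$ project onto closed sets that cover $\bbT^N$.
By Baire's theorem, the projection of some $K_n$ contains a nonempty open set $V$.
Then $K'=\bigcup_{0\leq t\leq L(V)}S^tK_n$ is a compact subset of $I$ with a point at every phase.

Choose $r$ such that $|m|<r$ on $K'$ and on $A_{\theta_0}$.
The compact set $I\cap\{|m|=r\}$ projects onto a closed set of phases whose complement $W$ contains $\theta_0$.
For $\theta\in W$, the connected set $A_\theta$ has a point with $|m|<r$ and none with $|m|=r$.
Hence $|m|<r$ on all of $A_\theta$, and (i) applies to $W$.
\end{proof}

For the product structure we use Koopman eigenfunctions as coordinates, an idea that goes back to Halmos and von Neumann \cite{HvN}.
Let $e_1,\ldots,e_N$ be the standard basis of $\bbZ^N$.

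\begin{theorem}
\label{thm:product}
Let $I$ be compact and positively invariant under \eqref{eq:skew}.
Suppose that countably many continuous functions $\phi_j:I\to\bbC$ separate points of $I$ with equal phase and satisfy
\[
\phi_j(S^tx)=e^{\ii\lambda_jt}\phi_j(x),\qquad x\in I,\ t\geq0,
\]
with $\lambda_j\in\bbR$.
Let $\Lambda$ be the additive group generated by all $\Omega_i$ and $\lambda_j$.
\begin{enumerate}
\item[(i)] All slices of $I$ are homeomorphic.
\item[(ii)] If there is a homomorphism $k:\Lambda\to\bbZ^N$ with $k(\Omega_i)=e_i$ for all $i$, then for every $\theta_0$ there is a phase-preserving homeomorphism from $A_{\theta_0}\times\bbT^N$ onto $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
The continuous injection $x=(m,\theta)\mapsto((\phi_j(x))_j,\theta)$ identifies $I$ with a compact subset of $\big(\prod_j\bbC\big)\times\bbT^N$.
Since the $\Omega_i$ are rationally independent, there is a homomorphism $k:\Lambda\to\bbQ^N$ with $k(\Omega_i)=e_i$.
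In case (ii), use the given one.
For $\psi\in\bbR^N$ put
\[
R_\psi\big((z_j)_j,\theta\big)=\big((e^{\ii k(\lambda_j)\cdot\psi}z_j)_j,\ \theta+\psi\big).
\]
Kronecker's theorem gives $t_n\geq0$ with $e^{\ii\lambda t_n}\to e^{\ii k(\lambda)\cdot\psi}$ for all $\lambda\in\Lambda$.
Hence $R_\psi x=\lim_nS^{t_n}x\in I$ for $x\in I$.
So $R_\psi$ is a homeomorphism of $I$, with inverse $R_{-\psi}$, that shifts the phase by $\psi$.
This proves (i).

In case (ii), $R_\psi$ depends only on $\psi\in\bbT^N$.
Then $(m,\theta)\mapsto R_{\theta-\theta_0}(m,\theta_0)$ is a continuous bijection from the compact space $A_{\theta_0}\times\bbT^N$ onto $I$, hence a homeomorphism.
\end{proof}

The condition in (ii) says that the forcing frequencies generate a direct summand of $\Lambda$.
It rules out subharmonics such as $\Omega_1/2$.

The theorem covers every case in which the construction of \cite{SM} succeeds.
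That construction seeks, for bounded $A_{\theta_0}$, a homeomorphism $h:A_{\theta_0}\times\bbT^N\to I$ with $h(m,\theta_0+\Omega t)=S^t(m,\theta_0)$.
If $h$ exists, then $I$ is compact.
By density of the orbit of $\theta_0$, the map $h$ preserves the phase and the first component of $h^{-1}$ is conserved by the flow.
Composing that component with countably many continuous functions that separate the points of $A_{\theta_0}$ gives functions $\phi_j$ with $\lambda_j=0$, to which (ii) applies.

\section{Example Studies}
\label{sec:examples}

\subsection{A Harmonic Oscillator without Product Structure}
\label{subsec:ex1}

Consider the oscillator of \cite[Section~6.1]{SM},
\[
\dot m_1=m_2,\qquad\dot m_2=-m_1+\sum_{i=1}^NF_i\sin\theta_i,\qquad\dot\theta=\Omega,
\]
with rationally independent $\Omega_i>0$ and $\Omega_i\neq1$.
Put
\[
z=\Big(m_1-\sum_{i=1}^N\frac{F_i\sin\theta_i}{1-\Omega_i^2}\Big)
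-\ii\Big(m_2-\sum_{i=1}^N\frac{F_i\Omega_i\cos\theta_i}{1-\Omega_i^2}\Big).
\]
Then $(z,\theta)$ are global coordinates on $\bbR^2\times\bbT^N$, and $\dot z=\ii z$.

Take any $N\geq1$ and $\Omega_1=2$.
The function $z^2e^{-\ii\theta_1}$ is conserved, so
\[
I=\{(z,\theta):z^2=e^{\ii\theta_1}\}
\]
is compact and invariant.
It is the level set $\{f^*=0\}$ for the observable $f=|z^2-e^{\ii\theta_1}|$.
Every slice has two points, so $A_{\theta_0}\times\bbT^N$ is disconnected.
But $I$ is connected, being the image of $\bbT^N$ under
\[
(\alpha,\theta_2,\ldots,\theta_N)\mapsto(e^{\ii\alpha},2\alpha,\theta_2,\ldots,\theta_N).
\]
This disproves \cite[Theorem~11]{SM}.
Multivalued invariant graphs of this kind are familiar for forced circle maps \cite{JS}.

Assuming connected slices does not repair the statement.
The compact invariant set $\{z^2e^{-\ii\theta_1}\in[0,1]\}$ has segments as slices and is the product of a M\"obius band and $\bbT^{N-1}$.
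Its manifold boundary is the connected set $I$, whereas the product of a segment and $\bbT^N$ has disconnected boundary.

The argument in \cite{SM} infers from continuity in $t$ that a trajectory returns close to its starting point whenever its phase does.
Here Kronecker's theorem, applied to $1,\Omega_2,\ldots,\Omega_N$, gives times with $\Omega t_n\to0$ in $\bbT^N$ and $e^{\ii t_n}\to-1$.
At those times the trajectory approaches the other point of the slice.

If instead $1,\Omega_1,\ldots,\Omega_N$ are rationally independent, Theorem~\ref{thm:product} applies with $\phi_1=z$ and $k(1)=0$.
Every compact invariant set of the oscillator is then a product.

\subsection{An Unbounded Invariant Set with Finite Slices}
\label{subsec:ex2}

Let $N\geq2$, and consider the Hamiltonian saddle $\dot m_1=m_1$, $\dot m_2=-m_2$, together with $\dot\theta=\Omega$.
The sets
\[
\Gamma=\{(e^t,e^{-t},\Omega t):t\in\bbR\},\qquad
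\Gamma'=\Gamma\cup\big(\{(0,0)\}\times\bbT^N\big)
\]
are invariant and unbounded.
They are closed because $(e^t,e^{-t})$ tends to infinity as $|t|\to\infty$.
The map $t\mapsto\Omega t\in\bbT^N$ is injective.
So each slice of $\Gamma$ has at most one point, and each slice of $\Gamma'$ has one or two.
Either set disproves \cite[Corollary~12]{SM}.
Together they show that neither ``nonempty'' nor ``connected'' can be dropped from Theorem~\ref{thm:bounded}(ii).

\subsection{A Level Set with No Invariant Measure}
\label{subsec:ex3}

On $\bbT^2$ consider $\dot u=-\sin^3u$, $\dot v=\sin u$, and the trajectory of $x=(\pi/2,0)$.
Along it, $w=\cot u$ satisfies $\dot w=\dot v=(1+w^2)^{-1/2}$.
Hence $v=w$ modulo $2\pi$, $w\to\infty$, and $u\to0$.
For an integer $n\neq0$, the average of $e^{\ii nv}$ up to the time when $w=W$ is
\[
\frac{\int_0^We^{\ii nw}\sqrt{1+w^2}\,dw}{\int_0^W\sqrt{1+w^2}\,dw}=O(1/W),
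\]
by integration by parts in the numerator.
So $x\in\Sigma$, and $\mu_x$ is normalized arc length on the circle $u=0$.
Every point $y$ of that circle is an equilibrium, with $\mu_y=\delta_y\neq\mu_x$.
Therefore $A=\ze(x)$ misses the circle, and $\mu_A(A)=0$.
By the uniqueness noted after Theorem~\ref{thm:main}, $A$ carries no invariant measure.

Thus some level sets must be discarded, as the definition of a partition permits.
Appendix~B of \cite{SM} argues that $\mu_A(A)=1$ for every $A$.
It uses continuous functions that vanish on $A$ and equal one on a given compact subset of $X\setminus A$.
No such function exists when that subset meets the closure of $A$.

\section{Conclusions}
\label{sec:outro}

For flows on compact metric spaces, the ergodic partition theorem follows from three instances of the identity \eqref{eq:key}.
Time-averages therefore do locate the ergodic components, up to a null set.
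Passing from one computed slice to the whole invariant set of a forced system is not valid without further hypotheses.
For the boundedness test of \cite{SM}, it is enough that the slices of the closed invariant set be nonempty and connected, or that they obey a common bound over an open set of phases.
For the product structure, compactness and the eigenfunction condition of Theorem~\ref{thm:product} are enough.
We have not checked these hypotheses for the power grid model of \cite{SM}.

\appendix

\section{Existence of Time-Averages}
\label{app}

Lemma~\ref{lem:basic} uses this case of Birkhoff's theorem: if $X$ is compact, $f\in\cC(X)$ and $\nu$ is invariant, then $f_T$ converges $\nu$-almost everywhere.
The proof below adapts the maximal-function argument of \cite[Section~4.1]{KH} to continuous time.

Let $g\in\cC(X)$ and $H_T(x)=\max_{0\leq s\leq T}\int_0^sg(S^tx)\,dt$.
Suppose that $H_T\to\infty$ on an invariant Borel set $B$.
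Splitting the maximum at $s=1$ gives
\[
H_{T+1}-H_T\circ S^1=\max\{H_1-H_T\circ S^1,\ g_1\},\qquad g_1=\int_0^1g\circ S^t\,dt.
\]
The integral of the left side over $B$ equals $\int_B(H_{T+1}-H_T)\,d\nu\geq0$.
The right side is at most $\|g\|$ in absolute value and tends to $g_1$ on $B$.
Hence $\int_Bg\,d\nu=\int_Bg_1\,d\nu\geq0$.

For rationals $a<b$, let $B=\{\liminf f_T<a,\ \limsup f_T>b\}$, an invariant Borel set.
The inequality applies to $g=f-b$ and to $g=a-f$.
Adding the two gives $(a-b)\nu(B)\geq0$, so $\nu(B)=0$.
Taking the union over $a,b$ finishes the proof.

\end{document}
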